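# Multi-Bit Distortion-Free Watermarking of Memoryless Models: Short Excerpts of Unknown Length Cost a Factor π/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-bit watermarks for large language models are compared by their bit error rate (BER) as a function of the number $n$ of tokens read. The encoder, however, does not know which excerpt will be read. We determine the cost of this uncertainty as the message length $m$ tends to infinity. We assume i.i.d. next-token distributions hidden from the decoder, ideal keys, and unedited excerpts at known positions.

Consider the coefficients $\kappa$ for which one distortion-free watermark has BER at most $Q(\sqrt{\kappa n/m})$ for all $n$ beyond a constant, where $Q$ is the Gaussian tail. Their supremum is exactly $2C$, where $C$ is the capacity in nats per token. For $n\ll m$, this amounts to $\pi/2$ times as many tokens as a watermark tuned to one length needs. The lower bound allows encoders with arbitrary memory, and the matching construction is decoded in $O(mn)$ operations. For binary tokens with uniformly distributed probabilities, we also solve the problem for stationary mapping rules, the class containing Distribution Interval Shift Coding (DISC). Their optimal coefficient is $1/\pi$, strictly below $2C=2\ln2-1$. DISC itself has coefficient zero.

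## 1 Introduction

Text produced by a large language model (LLM) is often trimmed and quoted before anyone asks where it came from. A watermark lets the provider answer that question from the text and a secret key. Kirchenbauer et al. (2023) obtained a watermark by biasing the token distribution. Christ et al. (2024) and Kuditipudi et al. (2024) instead correlate the tokens with the key while preserving their distribution.

Kordi Boroujeny et al. (2024) added a payload to this approach. Their scheme, DISC, rotates the sampling interval of each binary token by an amount that represents the message. They plot BER against text length in a simulation with randomly drawn token probabilities. We ask how low such a curve can be made by a single watermark with the following properties:

I. ***Distortion-free***: For each message, the text has the distribution prescribed by the model.

II. *Efficient decoding*: The decoder does not search over the $2^m$ messages.

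III. ***Low BER on every excerpt***: The guarantee holds at all positions and all sufficiently large lengths simultaneously.

The fundamental limits of multi-bit watermarking have mainly been studied for recovery of the whole message (He et al., 2025; Gilani et al., 2026; Li et al., 2026). Combined with rate-distortion theory, a capacity theorem gives the best BER at one prescribed length. Property III is instead a problem of graceful degradation. For erasure channels, a code that is optimal at one noise level is known to be suboptimal at others, but the general upper and lower bounds are far apart. Roozbehani and Polyanskiy (2019) survey these bounds and introduce majority codes for the problem. On the constructive side, Gloaguen et al. (2026) let every token vote on every message bit, and report better accuracy than assigning tokens to individual positions of the message (Yoo et al., 2024).

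We use the memoryless model of Gilani et al. (2026), with ideal keys and unedited excerpts at known positions. For long messages, we find the best coefficient in the guarantee
$$\mathrm{BER}(n)\le Q\big(\sqrt{\kappa n/m}\big)\qquad\text{for all }n\ge n_0.$$
It is $2C$, whereas a watermark tuned to one length $1\ll n\ll m$ attains $\pi C$ at that length. The ratio $2/\pi$ is the classical loss from taking hard decisions on a weak Gaussian signal. Our main contribution is that no encoding avoids it: on average over a long range of lengths, the decoder's evidence about a bit is no more useful than Gaussian evidence. A second converse, for binary models, shows that applying the same rule independently at each token can cost a further constant factor. To our knowledge, neither sharp bound was known.

**Table 1.** Coefficients for binary tokens with i.i.d. uniform probabilities, as $m\to\infty$.

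| Watermark | Lengths served | Supremum of $\kappa$ |
|---|---|---|
| DISC, or one message bit per token | all | $0$ |
| **Best stationary mapping rule (this work)** | all | $1/\pi\approx0.318$ |
| **Best watermark (this work)** | all | $2\ln2-1\approx0.386$ |
| Best watermark tuned to $n$ | one, with $1\ll n\ll m$ | $\pi(\ln2-\frac12)\approx0.607$ |

Section 2 defines the model. Section 3 treats a known excerpt length and evaluates DISC. Section 4 gives the two converses and the matching constructions. Section 5 specializes them to uniform probabilities, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

Information is measured in nats. We write $[n]=\{1,\dots,n\}$, $W_B=(w_t)_{t\in B}$, and $\|\cdot\|$ for the Euclidean norm. The binary entropy is $H^b$. A standard normal variable $G$ has density $\varphi$, distribution function $\Phi$, and tail $Q=1-\Phi$. The function
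$$\Psi(q)=\varphi(\Phi^{-1}(q))$$
is concave on $[0,1]$, vanishes at the endpoints, and has maximum $1/\sqrt{2\pi}$.

**Definition 2.1 (Memoryless model).** The next-token distributions $D_1,D_2,\dots$ on a finite vocabulary $\mathcal V$ are i.i.d. with law $\nu$. In a *binary* model, we write $p_t=D_t[1]$ and $\bar\nu(u)=\mathsf P\{p_t>u\}$. In the *uniform* model, $p_t$ is uniform on $[0,1]$.

**Definition 2.2 (Watermark).** The message $M$ is uniform on $\{\pm1\}^m$, and the key $K$ has any distribution. The message, the key, the encoder's private randomness and the sequence $(D_t)$ are independent. The encoder chooses $w_t$ using $M$, $K$, $D_1,\dots,D_t$, the earlier tokens and its private randomness. The watermark is *distortion-free* if
$$\mathsf P\{w_t=v\mid M,D_1,\dots,D_t,W_{[t-1]}\}=D_t[v].$$
It is a *stationary mapping rule* if $K=(y_1,y_2,\dots)$ is i.i.d. and each $w_t$ is drawn, with fresh randomness, from one fixed kernel applied to $(y_t,M,D_t)$.

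With its pseudorandom values idealized as independent uniform variables, DISC is the stationary mapping rule
$$w_t=\mathbf 1\{(y_t-\delta_M)\bmod1<p_t\},\tag{1}$$
where $\delta_M$ is the shift assigned to $M$.

An *excerpt* is an interval $B$ of positions. The decoder knows $\nu$ and receives $K$, $B$ and $W_B$, but not the distributions $D_t$. Let $\mathrm{BER}(B)$ be the least expected fraction of wrong bits over all decoders. Define
$$\mathrm{BER}(n)=\sup_{|B|=n}\mathrm{BER}(B),\qquad a(n)=1-2\,\mathrm{BER}(n).$$

**Definition 2.3 (Achievable coefficient).** A number $\kappa\ge0$ is *achievable* by a class of watermarks if there is an $n_0$ such that, for every sufficiently large $m$, some distortion-free watermark in the class satisfies
$$\mathrm{BER}(n)\le Q\big(\sqrt{\kappa n/m}\big)\qquad\text{for all }n\ge n_0.\tag{2}$$

As $n/m\to0$, inequality (2) reads $a(n)\ge(1-o(1))\sqrt{2\kappa/\pi}\,\sqrt{n/m}$.

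The capacity of the model is
$$C=\sup I(y;w),\tag{3}$$
where the supremum is over joint laws of $(y,D,w)$ such that $D\sim\nu$, $y$ is independent of $D$, and $\mathsf P\{w=v\mid D\}=D[v]$ (cf. Gilani et al., 2026, Theorem 4.1). We call such a law a *zero-bit rule*. It extends to every $D$ by sampling directly from $D$ on an exceptional $\nu$-null set. We assume throughout that $C>0$. For binary models (see Appendix A),
$$C=H^b(\mathsf Ep_t)-\int_0^1H^b(\bar\nu(u))\,du.\tag{4}$$

## 3 Watermarking for a Known Excerpt Length

Our benchmark is the low-rate form of Shannon's source-channel theorem. The encoder compresses the message to about $nC$ nats and transmits the result reliably.

**Proposition 3.1.** *In a memoryless model, every distortion-free watermark has $a(n)\le\sqrt{2nC/m}$. Given $\epsilon>0$, for every sufficiently large $n$ and then every sufficiently large $m$, some distortion-free watermark has $a(n)\ge(1-\epsilon)\sqrt{2nC/m}$.*

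At its design length, this watermark corresponds to $\kappa=\pi C$ in (2). Two existing designs fall short of it by an unbounded factor.

**Proposition 3.2.** *In a binary memoryless model, rule (1) has*
$$a(n)\le\sqrt{2\ln(2n)/m}$$
*for every assignment of shifts to messages. A stationary rule in which each token depends on only one message bit, selected by $y_t$, has $a(n)\le n/m$. Neither achieves any $\kappa>0$.*

Both propositions are proved in Appendix B.

## 4 Watermarking for an Unknown Excerpt Length

### 4.1 General watermarks

Fix an integer $n_0\ge1$ and put $n_k=2^kn_0$.

**Theorem 4.1 (Converse).** *There is an absolute constant $c$ such that every distortion-free watermark for a memoryless model satisfies*
$$\frac1r\sum_{k=0}^{r-1}a(n_k)\sqrt{\frac m{n_k}}\le\sqrt{\frac2\pi}\,\sqrt{2C}\,\Big(1+\frac c{\ln r}\Big)$$
*for all $m,n_0\ge1$ and $r\ge32$.*

The proof has three steps (Appendix C, Parts 1 and 2).

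1. Dependence between the pieces of an excerpt uses up capacity, so it is weak at most lengths.
2. The posterior mean of $M$ has bounded energy per token. At most lengths, it is therefore close to the sum of the posterior means given the separate pieces.
3. Each term of this sum is nearly centered given all the others. A Stein inequality then bounds the mean absolute value of the sum by the Gaussian value, without any independence assumption.

For the construction, we send a fresh, very coarse description of $M$ in each block of constant length. Independent low-rate descriptions are a known source-coding device (Østergaard et al., 2020). Fix $C'<C$ and a zero-bit rule with $I(y;w)>C'$. After quantizing $y$, we may assume that it takes finitely many values. Let $b$ be the block length and $N_c=\lceil e^{bC'}\rceil$.

> **Algorithm 1: Encoder for one block**
>
> *Fresh key:* independent uniform words $c_1,\dots,c_{N_c}\in\{\pm1\}^m$, and an independent $N_c\times b$ array $(y_{i,t})$ of i.i.d. copies of $y$.
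>
> 1. Choose $\iota$ maximizing $\langle c_\iota,M\rangle$, breaking ties uniformly.
> 2. Generate the $t$-th token of the block by applying the zero-bit rule to $y_{\iota,t}$.

> **Algorithm 2: Decoder**
>
> 1. In each complete block of the excerpt, find the maximum-likelihood row $\hat\iota$, breaking ties uniformly.
> 2. Discard one block if their number is even.
> 3. Output the coordinatewise majority of the words $c_{\hat\iota}$.

**Theorem 4.2 (Construction).** *In a memoryless model, Algorithms 1 and 2 achieve every $\kappa<2C$. Encoding or decoding $n$ tokens takes $O(mn)$ operations, with a constant depending on $\kappa$ and $\nu$. The encoder remains distortion-free for models that are not memoryless.*

The proof is in Appendix C, Part 3. Conversely, suppose that $\kappa$ is achievable. Apply Theorem 4.1, let $m\to\infty$, and then let $r\to\infty$. This gives $\kappa\le2C$.

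**Corollary 4.3.** *For every memoryless model, the supremum of the achievable coefficients is $2C$.*

### 4.2 Stationary mapping rules

Algorithm 1 coordinates the tokens in a block, which a stationary rule cannot do. For a binary model, define
$$\kappa_+=\frac2\pi-4\Big(\int_0^1\Psi(\bar\nu(u))\,du\Big)^2,\qquad \kappa_-=4\big(\mathsf E\Psi(p_t)\big)^2.$$
The assumption $C>0$ implies $\kappa_+>0$.

**Theorem 4.4 (Stationary converse).** *For a binary memoryless model, there is a constant $c_\nu$ such that every distortion-free stationary mapping rule satisfies*
$$\frac1r\sum_{k=0}^{r-1}a(n_k)\sqrt{\frac m{n_k}}\le\sqrt{\frac2\pi}\,\sqrt{\kappa_+}\,\Big(1+\frac{c_\nu}{\ln r}\Big)$$
*whenever $r\ge32$ and $n_{r-1}\le m$.*

A calculation for one token in isolation would not prove this. Tokens that individually reveal nothing about any bit may reveal much together, as parity checks do. Appendix D converts an estimator based on many tokens into one based on a fresh token and an auxiliary sample, and then controls the effect of that sample.

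For the construction, we combine the binomial score and majority decoder of Gloaguen et al. (2026) with the threshold sampler of Christ et al. (2024). Let $S$ be a sum of $m$ independent uniform signs.

> **Algorithm 3: Stationary rule**
>
> *Fresh key:* independent uniform $g_t\in\{\pm1\}^m$ and $u_t\in[0,1]$.
>
> 1. Compute $s=\langle g_t,M\rangle$ and $\tilde y_t=\mathsf P\{S>s\}+u_t\,\mathsf P\{S=s\}$.
> 2. Output $w_t=\mathbf 1\{\tilde y_t<p_t\}$.
>
> *Decoding:* discard one token if their number is even, and take the coordinatewise majority of the vectors $(2w_t-1)g_t$.

**Theorem 4.5 (Stationary construction).** *In a binary memoryless model, Algorithm 3 achieves every $\kappa<\kappa_-$ and is decoded in $O(mn)$ operations. It is distortion-free for every binary language model.*

The proof is in Appendix C, Part 3. The two bounds meet when $p_t$ is distributed as $\Phi(\sigma G)$. For $\sigma>0$,
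$$\mathsf E\Psi(p_t)=\mathsf E\varphi(\sigma G)=\frac1{\sqrt{2\pi(1+\sigma^2)}},\qquad \int_0^1\Psi(\bar\nu(u))\,du=\mathsf E\varphi(G/\sigma)=\frac\sigma{\sqrt{2\pi(1+\sigma^2)}}.$$
The final expressions are also valid for $\sigma=0$.

**Corollary 4.6.** *If the $p_t$ are i.i.d. copies of $\Phi(\sigma G)$ with $\sigma\ge0$, the supremum of the coefficients achievable by stationary mapping rules is*
$$\frac{2}{\pi(1+\sigma^2)}.$$

## 5 The Uniform Model

Kordi Boroujeny et al. (2024) evaluate their score statistics for uniform $p_t$, which is the case $\sigma=1$. Equation (4) gives $C=\ln2-\frac12$, and Table 1 follows. The numbers below are computed from the theorems and are asymptotic in $m$.

To reach a BER of 1%, about $14.0m$ binary tokens suffice for Algorithm 1, and about $17.0m$ suffice for Algorithm 3. DISC needs at least $\frac12e^{0.48m}$. A channel code designed for whole-message recovery needs only about $3.6m$, so our constructions are not optimal at each length separately.

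The converses bind on short excerpts, where the accuracy is close to one half. Such excerpts are still useful for attribution. If the decoded word is compared with the true identifier, the standardized number of agreements has mean $a(n)\sqrt m$. A large prescribed mean $z\ll\sqrt m$ requires about $2.59z^2$ tokens when the watermark is tuned to $z$. Serving all such $z$ at once raises the optimal constant to $4.07$. For stationary rules it is $\pi^2/2\approx4.93$.

## 6 Conclusion

For memoryless models and long messages, serving short excerpts of every length costs a factor $\pi/2$ in tokens. Stationary mapping rules pay an additional factor in the uniform model, and a binomial majority rule is asymptotically optimal among them.

The error terms in our converses decay slowly, and the constant-size codebook in Algorithm 1 may be large. We have not determined the stationary coefficient for every $\nu$, or which BER curves are possible at lengths comparable to $m$. Edits and key reuse are outside our model.

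---

## A Preliminaries

The three lemmas in this appendix use standard arguments.

**Lemma A.1.** *For a binary zero-bit rule, let $\rho=\mathsf P\{w=1\mid y\}$. Every continuous concave function $g$ satisfies*
$$\mathsf Eg(\rho)\ge\int_0^1g(\bar\nu(u))\,du.$$

*Proof.* Adjoin an independent uniform variable to $y$, so that its law has no atoms. An event $E$ determined by $y$ is independent of $p$. If it has probability $u$, then
$$\mathsf E[\rho\mathbf 1_E]=\mathsf P\{w=1,E\}\le\mathsf E\min(p,u)=\int_0^u\bar\nu,$$
with equality at $u=1$. Thus the nonincreasing function $\bar\nu$ majorizes the decreasing rearrangement of $\rho$. The Hardy–Littlewood–Pólya inequality gives the claim. ∎

The rule $w=\mathbf 1\{y<p\}$ with uniform $y$ attains equality. Taking $g=H^b$ proves (4).

For a finite set $B$ of positions, define
$$F(B)=\sum_{t\in B}H(w_t)-H(W_B\mid K),\qquad F^+(B)=\sum_{t\in B}H(w_t)-H(W_B\mid K,M).$$
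Both are nonnegative and superadditive over disjoint sets, and $F^+(B)-F(B)=I(M;W_B\mid K)$.

**Lemma A.2.** *A distortion-free watermark for a memoryless model has $F^+([L])\le LC$.*

*Proof.* By the chain rule, $F^+([L])=\sum_tI(\Theta_t;w_t)$, where $\Theta_t=(K,M,W_{[t-1]})$. The triple $(\Theta_t,D_t,w_t)$ is admissible in (3). ∎

Call a random vector $\xi$ *$\lambda$-subgaussian* if $\mathsf Ee^{\langle x,\xi\rangle}\le e^{\lambda\|x\|^2/2}$ for all $x$.

**Lemma A.3.** *If $\xi$ is $\lambda$-subgaussian, then $\mathsf E\|\mathsf E[\xi\mid Z]\|^2\le2\lambda I(\xi;Z)$ for every $Z$.*

*Proof.* The variational formula for relative entropy gives
$$\langle x,\mathsf E[\xi\mid Z=z]\rangle\le D_{\rm KL}(\mathsf P_{\xi\mid z}\|\mathsf P_\xi)+\lambda\|x\|^2/2.$$
Take $x=\mathsf E[\xi\mid Z=z]/\lambda$ and average over $z$. ∎

Let $U_B=\mathsf E[M\mid K,W_B]$. Conditionally on $K$, the vector $M$ is 1-subgaussian, and so is $U_B$ by Jensen's inequality. The optimal decoder outputs the signs of $U_B$. Hence
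$$1-2\,\mathrm{BER}(B)=\frac1m\sum_j\mathsf E|U_{B,j}|\le\sqrt{\frac{\mathsf E\|U_B\|^2}m},\qquad \mathsf E\|U_B\|^2\le2I(M;W_B\mid K).\tag{5}$$

## B Watermarking for a Known Excerpt Length

**Lemma B.1.** *Let $\kappa'<2C'$. For all sufficiently large $b$, and then all sufficiently large $m$, one block of Algorithms 1 and 2 satisfies*
$$\mathsf E[c_{\hat\iota,j}M_j\mid M]\ge\sqrt{\kappa'b/m}.$$
*The left side does not depend on $M$ or $j$.*

*Proof.* The last assertion follows by symmetry. The channel from $y_{\iota,t}$ to $w_t$ is discrete and memoryless, and $C'<I(y;w)$. By Shannon's random coding theorem, $P_e=\mathsf P\{\hat\iota\ne\iota\}$ tends to zero as $b\to\infty$. It does not depend on $m$.

Given $\iota$ and the words $c_i$, each wrong index has probability $P_e/(N_c-1)$. Since $\mathsf E\sum_i\langle c_i,M\rangle=0$,
$$\mathsf E\langle c_{\hat\iota},M\rangle=\Big(1-P_e-\frac{P_e}{N_c-1}\Big)\mathsf E\max_i\langle c_i,M\rangle.$$
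The variable $\max_i\langle c_i,M\rangle/\sqrt m$ has second moment at most $N_c$. By the central limit theorem, its mean therefore converges, as $m\to\infty$, to the expected maximum of $N_c$ independent standard normals. That expectation is $(1-o(1))\sqrt{2bC'}$ as $b\to\infty$. Divide by $m$. ∎

**Proof of Proposition 3.1.** The upper bound follows from (5) and Lemma A.2 with $B=[n]$. For the construction, take $b=n$ and $C'$ close to $C$. Use one list of words and one index $\iota$ for the entire text, with fresh symbols $y_{i,t}$ at every position. Each excerpt of length $n$ is then distributed as the block in Lemma B.1, and the decoder outputs $c_{\hat\iota}$. The selected symbols are i.i.d. copies of $y$ for each message, so the watermark is distortion-free. ∎

**Proof of Proposition 3.2.** Fix the values $y_t,p_t$ in an excerpt $B$ of length $n$. In (1), the shifts that produce $w_t=1$ form a half-open arc. These arcs divide the circle into at most $2n$ cells. Since $p_B$ is independent of $(M,K)$,
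$$I(M;W_B\mid K)\le I(M;W_B\mid K,p_B)\le\ln(2n).$$
Now apply (5). For the second design, given the key, the excerpt is independent of all but at most $n$ bits. In both cases, $\limsup_{m\to\infty}a(n)\sqrt{m/n}$ tends to zero as $n\to\infty$, which excludes $\kappa>0$. ∎

## C Watermarking for an Unknown Excerpt Length

### C.1 Part 1: A Stein inequality

We use the solution of Stein's equation for the absolute value (Stein, 1986), scaled by the random quadratic variation.

**Lemma C.1.** *Let $x_1,\dots,x_N$ be arbitrary integrable random variables, let $S=\sum_ix_i$, and let $x_{-i}$ denote all of them except $x_i$. Then*
$$\mathsf E|S|\le\frac{1+\sum_i\mathsf E[x_i^2\mathbf 1\{|x_i|\le1\}]}{\sqrt{2\pi}}+5\sum_i\mathsf E\min(|x_i|,|x_i|^3)+\sum_i\mathsf E\big|\mathsf E[x_i\mid x_{-i}]\big|.$$

*Proof.* Put $\beta=\sqrt{2/\pi}$. Let $f$ be the odd function given for $s\ge0$ by
$$f(s)=1-\beta\int_0^\infty e^{-sx-x^2/2}\,dx.$$
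Then $|f|\le1$ and $f'(s)=\beta\int_0^\infty xe^{-|s|x-x^2/2}\,dx\ge0$. This formula shows that $f'$ is 1-Lipschitz and that $|s|f'(s)\le1$. The identity $\int_0^\infty(s+x)e^{-sx-x^2/2}\,dx=1$ gives
$$|s|=\beta+sf(s)-f'(s).$$

Set
$$V=\sum_ix_i^2,\qquad \sigma=\max(\sqrt V,\tfrac12),\qquad \sigma_i=\max\big(\sqrt{V-x_i^2},\tfrac12\big).$$
Use the last identity at $s=S/\sigma$. Since $V\le\sigma^2$ and $f'\ge0$,
$$|S|\le\beta\sigma+\sum_i\Big[x_if(S/\sigma)-\frac{x_i^2}\sigma f'(S/\sigma)\Big].\tag{6}$$

Let $g_i=f((S-x_i)/\sigma_i)$, which depends only on $x_{-i}$. The $i$-th bracket in (6) exceeds $x_ig_i$ by at most $2|x_i|$. It also exceeds it by at most $4|x_i|^3$, for two reasons. First, Taylor's theorem gives
$$\Big|f(S/\sigma)-\frac{x_i}\sigma f'(S/\sigma)-f\big((S-x_i)/\sigma\big)\Big|\le\frac{x_i^2}{2\sigma^2}\le2x_i^2.$$
Second, $0\le\sigma-\sigma_i\le x_i^2$, and $|\partial_zf(s/z)|\le2$ for $z\ge\frac12$. Replacing $\sigma$ by $\sigma_i$ in the last term thus changes it by at most $2x_i^2$.

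Finally,
$$\sigma\le\frac12\Big(1+\sum_ix_i^2\mathbf 1\{|x_i|\le1\}\Big)+\sum_i|x_i|\mathbf 1\{|x_i|>1\}.$$
Take expectations in (6) and use $\mathsf E[x_ig_i]\le\mathsf E|\mathsf E[x_i\mid x_{-i}]|$. ∎

### C.2 Part 2: Averaging over lengths

Let $L=n_{r-1}$. For each $k<r$, partition $[L]$ into intervals of length $n_k$, and write $\operatorname{avg}_k$ for the average over these intervals. Fix $\kappa>0$, and set
$$\Lambda=\max(1,2C/\kappa),\qquad d=\lfloor\tfrac15\log_2r\rfloor\ge1.$$
Let $J$ be an independent uniform element of $[m]$. For an interval $B$, put $u_B=U_{B,J}\sqrt{m/(\kappa|B|)}$. Define
$$\alpha_k=\operatorname{avg}_k\mathsf E|u_B|,\qquad v_k=\operatorname{avg}_k\mathsf Eu_B^2,$$
$$\tilde v_k=\operatorname{avg}_k\mathsf E[u_B^2\mathbf 1\{|u_B|\le2^{d/2}\}],\qquad R_k=\operatorname{avg}_kF(B)/n_k.$$
Superadditivity, Lemma A.2 and (5) give
$$0\le R_0\le\dots\le R_{r-1}\le C,\qquad \tilde v_k\le v_k\le\frac{2C}\kappa,\qquad \alpha_k\ge a(n_k)\sqrt{\frac m{\kappa n_k}}.\tag{7}$$

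**Proposition C.2.** *With an absolute implied constant,*
$$\frac1r\sum_{k<r}\alpha_k\le\frac1{\sqrt{2\pi}}\Big(1+\frac1{r-d}\sum_{k<r-d}\tilde v_k\Big)+O\Big(\frac\Lambda{\ln r}\Big).$$

*Proof.* Fix $0\le k<r-d$ and $0\le l<d$, and let $N=2^l$. Split an interval $B$ of level $k+l$ into its intervals $B_1,\dots,B_N$ of level $k$. Put $x_i=u_{B_i}/\sqrt N$ and $S=\sum_ix_i$. The average over $B$ of $\sum_i\mathsf Ex_i^2$ is $v_k$.

*Step 1: The terms are nearly centered.* Subadditivity of entropy gives
$$I(W_{B_i};W_{B\setminus B_i}\mid K)\le\sum_{i'}H(W_{B_{i'}}\mid K)-H(W_B\mid K)=F(B)-\sum_{i'}F(B_{i'}).$$
Let $\tau_B$ be the right side multiplied by $2/(\kappa n_{k+l})$. Its average over $B$ is
$$\tau_{k,l}=2(R_{k+l}-R_k)/\kappa.$$
Apply Lemma A.3 to $U_{B_i}$, conditionally on $K$. Since $x_{-i}$ is determined by $(J,K,W_{B\setminus B_i})$, we obtain
$$\mathsf E\big(\mathsf E[x_i\mid x_{-i}]\big)^2\le\tau_B.\tag{8}$$

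*Step 2: The posterior mean is nearly additive.* We have $x_i=\mathsf E[u_B\mid J,K,W_{B_i}]$, so $\mathsf E[u_BS]=\sum_i\mathsf Ex_i^2$. By (8) and the Cauchy–Schwarz inequality,
$$\sum_{i\ne i'}\mathsf E[x_ix_{i'}]\le N^{3/2}\Big(\tau_B\sum_i\mathsf Ex_i^2\Big)^{1/2}.$$
Consequently,
$$e_{k,l}:=\operatorname{avg}_{k+l}\mathsf E(u_B-S)^2\le v_{k+l}-v_k+N^{3/2}\sqrt{\Lambda\tau_{k,l}}.\tag{9}$$

*Step 3: Averaging.* Lemma C.1 and (8) give
$$\alpha_{k+l}\le\frac{1+\tilde v_k}{\sqrt{2\pi}}+5\operatorname{avg}_k\mathsf E\min\big(2^{l/2}|u_B|,\,2^{-l/2}|u_B|^3\big)+N\sqrt{\tau_{k,l}}+\sqrt{e_{k,l}}.\tag{10}$$
Average (10) over $k<r-d$ and $l<d$. Summing two geometric series shows that, for every real $u$,
$$\sum_{l\ge0}\min(2^{l/2}|u|,2^{-l/2}|u|^3)\le7u^2.$$
The second term of (10) therefore contributes at most $35\Lambda/d$.

By telescoping in $k$, the averages of $v_{k+l}-v_k$ and of $\tau_{k,l}$ are each at most $2d\Lambda/r$. Also, $N\le r^{1/5}$. By (9) and concavity of the square root, the last two terms of (10) contribute
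$$O\big(\sqrt\Lambda\,d^{1/4}r^{-1/10}\big)=O(\Lambda/\ln r).$$
Finally, $0\le\alpha_k\le\sqrt\Lambda$. The average of the left side thus differs from $r^{-1}\sum_{k<r}\alpha_k$ by $O(\sqrt\Lambda\,d/r)$. ∎

**Proof of Theorem 4.1.** Take $\kappa=2C$. Then $\Lambda=1$ and $\tilde v_k\le1$. Combine Proposition C.2 with (7). ∎

### C.3 Part 3: The constructions

**Lemma C.3.** *Take $N\ge3$ i.i.d. signs of mean $\mu\ge0$, and discard one if $N$ is even. Their majority is negative with probability at most $Q(\mu\sqrt{N-2})$.*

*Proof.* Let $N'\ge N-1$ be the number retained. Generate each sign by testing whether a uniform variable on $[-1,1]$ is at most $\mu$. The majority is negative exactly when the median of these variables exceeds $\mu$.

The median has density proportional to $(1-x^2)^{(N'-1)/2}$ on $[-1,1]$. Its ratio to the density of $G/\sqrt{N'-1}$ is nonincreasing in $|x|$, since $(1-x^2)e^{x^2}$ is. The absolute value of the median is therefore stochastically at most $|G|/\sqrt{N'-1}$. Both distributions are symmetric, and the claim follows. ∎

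**Proof of Theorem 4.2.** The array $(y_{i,t})$ is independent of $(M,\iota)$. For every message, the selected symbols are thus i.i.d. copies of $y$, and each is independent of the earlier tokens. This proves distortion-freeness for any language model.

Choose $\kappa<\kappa'<2C'<2C$, and fix $b$ as in Lemma B.1. In a memoryless model, the votes $c_{\hat\iota,j}M_j$ from different blocks are i.i.d. given $M$. An excerpt of length $n$ contains at least $n/b-2$ complete blocks. For large $m$ and $n\ge5b$, Lemmas B.1 and C.3 give
$$\mathrm{BER}(n)\le Q\big(\sqrt{\kappa'(n-4b)/m}\big).$$
This implies (2) with $n_0$ independent of $m$. Since $b$ and $N_c$ are constants, each block takes $O(m)$ operations. ∎

**Proof of Theorem 4.5.** For every message, the $\tilde y_t$ are i.i.d. uniform on $[0,1]$, which proves distortion-freeness. In a memoryless model, the votes $(2w_t-1)g_{t,j}M_j$ are i.i.d. over $t$. By symmetry, their mean is
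$$\mu=\frac2m\,\mathsf E[w_t\langle g_t,M\rangle].$$
Given $p_t=p$, the expectation of $w_t\langle g_t,M\rangle/\sqrt m$ is the integral over $[0,p]$ of the upper quantile function of $S/\sqrt m$. These quantile functions have $L^2$ norm one. By the central limit theorem, the integral converges to $\int_0^p\Phi^{-1}(1-u)\,du=\Psi(p)$. Bounded convergence gives $m\mu^2\to\kappa_-$, and Lemma C.3 completes the proof. ∎

## D Stationary Mapping Rules

### D.1 Part 1: One token

The core of the next lemma is the reverse Bobkov inequality (see Barthe et al., 2001). We prove the approximate martingale version that we need.

**Lemma D.1.** *Let $M_1,\dots,M_m$ be signs with any joint law, and put $\varepsilon_j=M_j-\mathsf E[M_j\mid M_1,\dots,M_{j-1}]$. Let $\rho\in[0,1]$ be a random variable on the same space, with $q=\mathsf E\rho$ and $\bar\Psi=\mathsf E\Psi(\rho)$. For every fixed $\omega\in[-2\gamma,2\gamma]^m$, writing $z=q(1-q)\|\omega\|^2$,*
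$$\mathsf E[\rho\langle\omega,\varepsilon\rangle]\le\sqrt{z\big(2/\pi-4\bar\Psi^2\big)}+O\big((\gamma z)^{1/3}\big),$$
*with an absolute implied constant.*

*Proof.* Assume $\omega\ne0$, and let $\xi=\langle\omega,\varepsilon\rangle/\|\omega\|$. By Hoeffding's lemma, $\varepsilon$ is 1-subgaussian, so $\mathsf E\xi^4\le16$. Jensen's inequality gives $\bar\Psi\le\Psi(q)$.

*Extreme values of $q$.* Hölder's inequality gives $\mathsf E[\rho\xi]\le2q^{3/4}$. For $q$ below a small absolute constant $q_0$, this is at most $\sqrt{q(1-q)(2/\pi-4\Psi(q)^2)}$, which proves the claim. The case $q>1-q_0$ follows on replacing $(\rho,\omega)$ by $(1-\rho,-\omega)$. From now on, $q_0\le q\le1-q_0$.

*Gaussian comparison.* Every convex 1-Lipschitz function $\chi$ satisfies
$$\mathsf E\chi(\langle\omega,\varepsilon\rangle)\le\mathsf E\chi(\|\omega\|G)+\delta,\qquad \delta=O\big((\gamma z)^{1/3}\big).\tag{11}$$
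To see this, let $\eta=(\sum_j|\omega_j|^3)^{1/3}$ and $\chi_\eta(x)=\mathsf E\chi(x+\eta G)$. This function is convex, is within $\eta$ of $\chi$, and has third derivative $O(\eta^{-2})$.

Following Lindeberg's method, replace $\varepsilon_m,\dots,\varepsilon_1$ in turn by independent standard normals. In each Taylor expansion, the linear terms have mean zero. The quadratic term can only increase, because $\chi_\eta''\ge0$ and $\varepsilon_j$ has conditional variance at most one. The remainders total $O(\sum_j|\omega_j|^3/\eta^2)=O(\eta)$. Since $\eta^3\le2\gamma\|\omega\|^2=O(\gamma z)$, we obtain (11).

*Duality.* Take
$$\chi(x)=\mathsf E(x+G)_+=\max_{0\le u\le1}\{ux+\Psi(u)\}.$$
For $\lambda\ge0$, put $x_0=\sqrt{1+\lambda^2}\,\Phi^{-1}(q)$. By (11), after an affine change of variable,
$$\lambda\mathsf E[\rho\xi]+x_0q+\bar\Psi\le\mathsf E\chi(\lambda\xi+x_0)\le x_0q+\sqrt{1+\lambda^2}\,\Psi(q)+\frac{\lambda\delta}{\|\omega\|}.$$
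Optimizing over $\lambda$ gives
$$\mathsf E[\rho\xi]\le\sqrt{\Psi(q)^2-\bar\Psi^2}+\delta/\|\omega\|.$$

Let $x=|\Phi^{-1}(q)|$. The square $[-x,x]^2$ lies in the disc of radius $\sqrt2x$. Comparing their Gaussian measures gives $(2q-1)^2\le1-e^{-x^2}$, that is, $\Psi(q)^2\le\frac2\pi q(1-q)$. Since $4q(1-q)\le1$,
$$\Psi(q)^2-\bar\Psi^2\le q(1-q)(2/\pi-4\bar\Psi^2).$$
Multiplying the bound on $\mathsf E[\rho\xi]$ by $\|\omega\|$ completes the proof. ∎

### D.2 Part 2: From an excerpt to one token

Fix a distortion-free stationary rule for a binary memoryless model. The pairs $Z_t=(y_t,w_t)$ are i.i.d. given $M$, and $U_B$ is a symmetric function of $(Z_t)_{t\in B}$. The quantity $R(n)=F(B)/n$ depends only on $n=|B|$ and lies in $[0,C]$.

**Lemma D.2.** *Let $s\ge1$ and $N\ge4$ be integers, and let $\gamma>0$. For $|A|=s$, obtain $\psi_A$ from $U_A$ by setting to zero all coordinates of magnitude greater than $\gamma$. Then $v=\mathsf E\|\psi_A\|^2/s$ satisfies*
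$$v\le\kappa_++O\Big(\gamma^{1/3}+N^{-1/2}+\sqrt{R(N^2s)-R(s)}\Big),$$
*with an absolute implied constant.*

*Proof.* We have $v\le2C\le2\ln2$ and
$$\mathsf E\langle\psi_A,M\rangle=\mathsf E\langle\psi_A,U_A\rangle=vs.$$
Let $T=(Z_1,\dots,Z_{Ns})$, and let $Z_0$ be one more sample. Averaging over $s$-element subsets $A$ of $\{0,\dots,Ns\}$, define
$$\theta=\operatorname*{avg}_{A\ni0}\psi_A-\Big(1-\frac1s\Big)\operatorname*{avg}_{A\not\ni0}\psi_A.$$
Then $\mathsf E\langle\theta,M\rangle=v$.

*Step 1: Second moments.* Conditionally on $M$, take the orthogonal decomposition of Hoeffding (1948):
$$\psi_A=\sum_{E\subseteq A}h_{|E|}(Z_E).$$
Here $h_0=\mathsf E[\psi_A\mid M]$, and every other term has mean zero in each of its arguments. Put $V_i=\binom si\mathsf E\|h_i\|^2$, so that $\sum_iV_i=vs$.

Consider a set $E$ of size $i$. Its coefficient in $\theta$ is $q_i(1-i)/s$ if $0\notin E$, and $q_i'$ if $0\in E$, where
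$$q_i=\frac{\binom si}{\binom{Ns}i}\le N^{-i},\qquad q_i'=\frac{\binom{s-1}{i-1}}{\binom{Ns}{i-1}}\le N^{1-i}.$$
In particular, singletons other than $\{0\}$ have coefficient zero. Hence $\mathsf E[\theta\mid M,T]=h_0/s+\theta'$, where
$$\mathsf E\|\theta'\|^2=\sum_{i\ge2}\frac{q_i(i-1)^2}{s^2}V_i\le\frac v{sN^2}.\tag{12}$$
We used $(i-1)^2\le N^{i-2}$. Since $iq_i'\le\frac12$ for $i\ge2$, we also have
$$\mathsf E\|\theta\|^2=\frac{V_0}{s^2}+\frac{V_1}s+\sum_{i\ge2}\Big(\frac{iq_i'}s+\frac{q_i(i-1)^2}{s^2}\Big)V_i\le v.\tag{13}$$

Now write $M=\mu+\varepsilon$, where $\mu_j=\mathsf E[M_j\mid M_1,\dots,M_{j-1},T]$. Pinsker's inequality, the chain rule and Lemma A.2 give
$$\mathsf E\|\mu\|^2\le2I(M;T)\le2NsC.\tag{14}$$
Because $\mu$ is determined by $(M,T)$,
$$v=\mathsf E\langle\theta',\mu\rangle+\frac1s\mathsf E\langle h_0,\mu\rangle+\mathsf E\langle\theta,\varepsilon\rangle.\tag{15}$$
By (12) and (14), the first term is at most $\sqrt{2vC/N}$.

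*Step 2: The second term of (15).* Both $M$ and $\varepsilon$ are 1-subgaussian. By Cauchy–Schwarz, $\mu$ is 4-subgaussian. Let $Y$ be $\mu$ plus an independent standard Gaussian vector. Then $Y$ is 5-subgaussian, and
$$I(\mu;Y)\le\tfrac12\mathsf E\|\mu\|^2\le NsC.$$

Take disjoint sets $A_1,\dots,A_{N^2}$ of $s$ new positions each. Let $W'$ and $K'$ be all their tokens and keys. The key $K'$ is independent of $Y$. By symmetry and subadditivity of conditional entropy,
$$\begin{aligned}N^2I(Y;Z_{A_1})&=\sum_iI(Y;W_{A_i}\mid K')\\&\le I(Y;W'\mid K')+\sum_iH(W_{A_i}\mid K')-H(W'\mid K')\\&\le NsC+N^2s\big(R(N^2s)-R(s)\big).\end{aligned}$$
The last line uses $I(Y;W'\mid K')\le I(\mu;Y)$.

Given $M$, the sample $Z_{A_1}$ is independent of $Y$. Therefore
$$\mathsf E\langle h_0,\mu\rangle=\mathsf E\big\langle\psi_{A_1},\mathsf E[Y\mid Z_{A_1}]\big\rangle.$$
By Lemma A.3, the second term of (15) is at most
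$$\sqrt{10v\big(C/N+R(N^2s)-R(s)\big)}.$$

*Step 3: The third term of (15).* Condition on $(y_0,T)$. Since $w_0$ is binary, we can write $\theta=\theta_0+w_0\omega$, where $\theta_0$ and $\omega$ are now fixed and $\omega\in[-2\gamma,2\gamma]^m$. Since $y_0$ is independent of $(M,T)$, the vector $\varepsilon$ has the form required in Lemma D.1 under this conditioning. Put
$$\rho=\mathsf P\{w_0=1\mid y_0,M\},\qquad q=\mathsf E[\rho\mid y_0,T],\qquad \bar\Psi=\mathsf E[\Psi(\rho)\mid y_0,T].$$
Given $(y_0,M)$, the token $w_0$ is independent of $T$. Thus
$$\mathsf E[\langle\theta,\varepsilon\rangle\mid y_0,T]=\mathsf E[\rho\langle\omega,\varepsilon\rangle\mid y_0,T].$$
The quantity $z=q(1-q)\|\omega\|^2$ is the total conditional variance of $\theta$, so $\mathsf Ez\le v$ by (13). Lemma A.1, applied with key $(y_0,M)$, gives $\mathsf E\bar\Psi\ge\int_0^1\Psi(\bar\nu(u))\,du$. Consequently $\mathsf E[2/\pi-4\bar\Psi^2]\le\kappa_+$. Apply Lemma D.1 and average, using Cauchy–Schwarz and Jensen:
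$$\mathsf E\langle\theta,\varepsilon\rangle\le\sqrt{v\kappa_+}+O\big((\gamma v)^{1/3}\big).$$

Insert the three bounds into (15), and use $\sqrt{v\kappa_+}\le(v+\kappa_+)/2$. ∎

### D.3 Part 3: Proof of Theorem 4.4

Use Proposition C.2 with $\kappa=\kappa_+\le1$. For $k\le r-1-2d$, apply Lemma D.2 with
$$s=n_k,\qquad N=2^{d+1},\qquad \gamma=2^{d/2}\sqrt{\kappa_+n_k/m}.$$
Then $v=\kappa_+\tilde v_k$. The assumption $n_{r-1}\le m$ gives $\gamma\le2^{-d/2}$. Hence
$$\tilde v_k\le1+O_\nu\Big(2^{-d/6}+\sqrt{R(n_{k+2d+2})-R(n_k)}\Big).$$
The differences under the square root are nonnegative and sum to at most $(2d+2)C$. For the remaining $O(d)$ values of $k$, use $\tilde v_k\le\Lambda$. By concavity,
$$\frac1{r-d}\sum_{k<r-d}\tilde v_k\le1+O_\nu\big(2^{-d/6}+\sqrt{d/r}\big)=1+O_\nu(1/\ln r).$$
Proposition C.2 and (7) give the theorem. ∎
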